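# Sharp Rates for Advantage Regression in RL with Binary Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

$A^\star$-PO (Brantley et al., 2025) reduces KL-regularized reinforcement learning with binary rewards to online least squares. Its guarantee decays as the fourth root of the oracle's average regret and of $1/N$, where $N$ is the number of offline responses per prompt, and it grows with a decoupling coefficient. We first show that the same algorithm, under the same assumptions, satisfies the square of that bound, with no polynomial dependence on the inverse temperature. A matching lower bound shows that the exponent $1/2$, the decoupling coefficient and the offline error are all inherent to $A^\star$-PO. We then remove all three by changing the regression baseline. With one labeled response per prompt and any no-regret oracle for the same loss, a greedy algorithm has cumulative reward gap bounded independently of the horizon, with optimal dependence on the base model's pass rate and on the oracle. For log-linear policies with follow-the-perturbed-leader, the rate improves from $T^{-1/8}+N^{-1/4}$ to $T^{-1}$ with $N=1$.

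## 1 Introduction

Reasoning models are commonly post-trained by reinforcement learning (RL) against a verifier that marks each response right or wrong. $A^\star$-PO (Brantley et al., 2025) is a particularly simple method for this task. It estimates each prompt's optimal value from $N$ responses of the base model, and then regresses the policy's log-ratio onto the resulting advantage. Its main theorem allows any realizable policy class and any no-regret oracle, and uses no exploration bonus.

The rate in that theorem is slow. With an oracle of regret $\sqrt T$, a reward gap of $\varepsilon$ takes $\varepsilon^{-8}$ rounds and $\varepsilon^{-4}$ offline responses for every prompt. The bound also diverges as the temperature $\beta$ goes to zero, and it contains a decoupling coefficient $D$ that can be large even when the base model is good. Other analyses of KL-regularized bandits obtain faster rates, but pay for an eluder dimension or a factor $e^{2/\beta}$ (Zhao et al., 2025; Wang et al., 2026). We therefore ask: ***How fast can advantage regression learn from realizability and a nonzero pass rate alone?***

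We determine the worst-case rate of $A^\star$-PO itself, and then give a faster reduction, *anchored advantage regression*. The table compares the guarantees. Here $\kappa=\min\{e^{1/\beta}-1,1/v\}$, where $v$ is the base model's pass rate, and $M$ is a constant of the oracle that is finite whenever its regret is sublinear. We take $\kappa\ge1$ and omit logarithms and concentration terms.

| Method | Offline labels per prompt | Average reward gap |
|---|---|---|
| $A^\star$-PO (Brantley et al., 2025) | $N$ | $(D\,\mathsf{Reg}/\beta^2T)^{1/4}+(D\kappa^2/N)^{1/4}$ |
| $A^\star$-PO (Theorem 1, tight by Theorem 2) | $N$ | $(D\,\mathsf{Reg}/T)^{1/2}+(D\kappa/N)^{1/2}$ |
| Anchored (Theorem 3, tight by Theorem 4) | $1$ | $\kappa M/T$ |
| Anchored, with policies in the class (Theorem 5) | $1$ | $\kappa\,\mathsf{Reg}/(\beta T)$ |

## 2 Preliminary

We use the setting of Brantley et al. (2025). Prompts $x\in\mathcal X$ are drawn from $\rho$, responses lie in $\mathcal Y$, both sets are finite, and the reward $r(x,y)\in\{0,1\}$ is deterministic. Only responses in the support of the reference policy $\pi_{\rm ref}$ are considered. Write
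$$J(\pi)=\mathbb E_{x,\,y\sim\pi}\,r(x,y),\qquad J_\beta(\pi)=J(\pi)-\beta\,\mathbb E_x\mathsf{KL}(\pi\|\pi_{\rm ref}),\qquad r_\pi=\beta\ln\frac{\pi}{\pi_{\rm ref}} .$$
The maximizer of $J_\beta$ is $\pi^\star\propto\pi_{\rm ref}\,e^{r/\beta}$. With $p(x)=\mathbb E_{y\sim\pi_{\rm ref}}r(x,y)$ and $a=e^{1/\beta}-1$, it satisfies
$$r_{\pi^\star}(x,y)=r(x,y)-V^\star(x),\qquad V^\star(x)=\beta\ln(1+ap(x))\in[0,1].\tag{1}$$
Let $f_\pi=\ln(\pi/\pi^\star)$ and $\omega=1-J(\pi^\star)$. We assume $\omega>0$, since otherwise every policy has reward one.

**The oracle.** A *call* $(x,y,b)$ with baseline $b$ hands the oracle the loss
$$\ell(\pi)=\big(r_\pi(x,y)-(r(x,y)-b)\big)^2 .$$
The oracle maintains a distribution over a policy class $\Pi$, determined by the losses it has received. Its regret $\mathsf{Reg}(m)$ is the sum of $\mathbb E_{\pi\sim q}\ell(\pi)$ over the first $m$ calls, with $q$ the distribution held before each call, minus the total loss of the best policy in $\Pi$. We write $q_t$ for the distribution held at the start of round $t$, and set
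$$\bar\pi_t=\mathbb E_{\pi\sim q_t}\pi,\qquad \mathsf{Gap}_T=J(\pi^\star)-\frac1T\sum_{t=1}^TJ(\bar\pi_t).$$

**$A^\star$-PO.** Stage 1 computes the empirical pass rate $\hat p(x)$ of $N$ independent reference responses and sets $\widehat V(x)=\beta\ln(1+a\hat p(x))$. Round $t$ of Stage 2 draws $x_t\sim\rho$ and $y_t\sim\bar\pi_t(\cdot|x_t)$, and makes the call $(x_t,y_t,\widehat V(x_t))$.

Throughout, $\lesssim$ hides absolute constants and $L=\ln(9/\delta)$.

## 3 Algorithm

Let $g_t=\mathbb E_{\pi\sim q_t}r_\pi$ be the oracle's mean prediction. Each labeled response has an *implied value*
$$W_t(x,y)=r(x,y)-g_t(x,y).$$
By (1), a correct prediction gives the same implied value $V^\star(x)$ for every $y$. One labeled response, the *anchor*, can therefore stand in for the value estimate. If two responses imply different values, the prediction is wrong, and we can see this without knowing $V^\star(x)$.

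> **Algorithm 1: Anchored advantage regression**
>
> *Stage 1.* For each $x$, draw one anchor $y_0(x)\sim\pi_{\rm ref}(\cdot|x)$ and observe its reward.
>
> *Stage 2.* For $t=1,2,\dots$:
> 1. Set $\hat r_t(x,y)=\mathbf 1\{g_t(x,y)+W_t(x,y_0(x))\ge\frac12\}$ and $\mu_t\propto\pi_{\rm ref}\,e^{\hat r_t/\beta}$.
> 2. Draw $x_t\sim\rho$ and $y_t\sim\mu_t(\cdot|x_t)$, and observe $r(x_t,y_t)$.
> 3. Order $y_t$ and $y_0(x_t)$ as $y^{\rm hi},y^{\rm lo}$ so that $W_t(x_t,y^{\rm hi})\ge W_t(x_t,y^{\rm lo})$.
> 4. If $\hat r_t(x_t,y_t)\ne r(x_t,y_t)$, call $(x_t,y^{\rm hi},0)$ or $(x_t,y^{\rm lo},1)$, chosen by a fair coin.

The baselines $0$ and $1$ are the endpoints of the range of $V^\star$. We will show that each call costs the oracle at least $1/16$ in expected regret, wherever $V^\star(x)$ lies. A no-regret oracle can absorb only boundedly many such calls.

Algorithm 1 verifies one response per round. Its policy $\mu_t$ need not lie in $\Pi$, and is sampled by rejection from $\pi_{\rm ref}$. The next variant generates only one response per round and outputs the oracle's own distributions, as $A^\star$-PO does. It uses reference responses and a wider range of baselines.

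> **Algorithm 2: Proper anchored advantage regression**
>
> Run Stage 1 of Algorithm 1. For $t=1,\dots,T$:
> 1. Draw $x_t\sim\rho$ and $y_t\sim\pi_{\rm ref}(\cdot|x_t)$, observe the reward, and define $y^{\rm hi},y^{\rm lo}$ as above.
> 2. With probability $e^{(r(x_t,y_t)-1)/\beta}$, make one call chosen uniformly from $(x_t,y_t,-\frac72)$, $(x_t,y^{\rm hi},-\frac72)$ and $(x_t,y^{\rm lo},\frac92)$.

## 4 Theory

The results of this section support one conclusion:

> **A positive pass rate makes the decoupling coefficient unnecessary, but $A^\star$-PO must be modified to benefit from it.**

We keep the complexity measure (Zhang, 2022) and the three assumptions used by Brantley et al. (2025).

**Definition 1.** For a distribution $q$ on $\Pi$, let $s(q)=\mathbb E_{\pi,\pi'\sim q}\,\mathbb E_{x,\,y\sim\pi'}f_\pi(x,y)^2$, with $\pi,\pi'$ independent. The decoupling coefficient $\mathsf{DC}(\Pi)$ is the least $d$ such that $\mathbb E_{\pi\sim q}\mathbb E_x\mathsf{KL}(\pi\|\pi^\star)\le\sqrt{d\,s(q)}$ for all $q$.

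**Assumption 1.** $\pi^\star\in\Pi$.

**Assumption 2.** $\|r_\pi\|_\infty\le C$ for all $\pi\in\Pi$, where $C\ge1$.

**Assumption 3.** $p(x)\ge v>0$ for all $x$.

With $\kappa=\min\{a,1/v\}$, their main theorem states that with probability $1-\delta$,
$$\mathsf{Gap}_T\lesssim\Big(\mathsf{DC}(\Pi)\frac{\mathsf{Reg}(T)+C^2\ln(1/\delta)}{\beta^2T}\Big)^{1/4}+\Big(\mathsf{DC}(\Pi)\frac{\kappa^2\ln(|\mathcal X|/\delta)}{N}\Big)^{1/4}.\tag{2}$$

**The rate of $A^\star$-PO.** Fix $D\ge\max\{1,\mathsf{DC}(\Pi)\}$ and define
$$\Phi(\epsilon)=\sqrt{\omega\epsilon}+\frac{\sqrt{D\epsilon}}{\ln\big(eD/\min\{\omega,\epsilon\}\big)} .$$
Let $\zeta=e^{-Nv/4}/\delta$ if $1/v<a$, and $\zeta=0$ otherwise.

**Theorem 1.** *Under Assumptions 1–3, with probability at least $1-\delta$, $A^\star$-PO satisfies*
$$\mathsf{Gap}_T\lesssim\Phi(\epsilon),\qquad \epsilon=\frac{\mathsf{Reg}(T)_++C^2L}{\beta^2T}+\frac{\min\{\kappa,\kappa^2\}L}{N}+\frac{\zeta}{\beta^2}.\tag{3}$$
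*In particular,*
$$\mathsf{Gap}_T\lesssim\ln(1+\kappa)\left(\sqrt{\frac{D(\mathsf{Reg}(T)_++C^2L)}{T}}+\sqrt{\frac{D(1+\kappa)L}{N}}\right).\tag{4}$$
*If every $q_t$ is a point mass, both bounds hold with $D=1$.*

We have $\ln(1+\kappa)\le1/\beta$ and $\sqrt{1+\kappa}\,\ln(1+\kappa)\le\kappa$. So for $\mathsf{DC}(\Pi)\ge1$ and $\delta\le1/2$, the bound (4) is at most a constant times the square of (2). It also stays finite as $\beta\to0$, needs $N$ of order $1/v$ rather than $1/v^2$ up to logarithms, and does not involve $|\mathcal X|$.

The function $\Phi$, including its logarithm, cannot be improved.

**Theorem 2.** *Let $\beta,v$ satisfy $\kappa\ge2$, and let $D\ge12$, $N\ge\kappa$ and $\varrho\ge0$. There is a one-prompt instance with $\mathsf{DC}(\Pi)\le D$ and $\omega=(\kappa-1)/(\kappa+a)$, satisfying Assumptions 1–3 for some finite $C$, with the following property. For every sufficiently large $T$, some oracle has $\mathsf{Reg}(T)\le\varrho T+2T^{2/3}$ on all call sequences with baselines in $[0,1]$, and yet with probability at least $1/100$, $A^\star$-PO with this oracle has*
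$$\mathsf{Gap}_T\gtrsim\min\big\{1,\ \Phi(\varrho/\beta^2+\kappa/N)\big\}.$$

For constant $\delta$ and $N\ge16\kappa\ln(1/\beta)$, the term $\zeta/\beta^2$ is $O(\kappa/N)$. The two theorems then match up to constants as $T\to\infty$. Taking $\varrho=0$ and $D$ large shows that $A^\star$-PO can have a constant gap with a no-regret oracle, even when $v=1/2$.

**The rate of anchored regression.** Algorithm 1 needs only the following property of the oracle.

**Assumption 4.** For every $m\ge0$ and every call sequence with baselines in $[0,1]$, $\mathsf{Reg}(m)\le m/32+M$.

Any oracle with worst-case regret $o(m)$ satisfies this for a finite $M$. For example, $\mathsf{Reg}(m)\le\sqrt{Hm}$ gives $M=8H$.

**Theorem 3.** *Under Assumptions 1–4, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$\sum_{t=1}^{\infty}\big(J(\pi^\star)-J(\mu_t)\big)\lesssim\kappa\big(M+\ln(1/\delta)\big),\tag{5}$$
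*and every summand is nonnegative. Moreover:*

*(a) Suppose each $\mu_t$ is replaced by a rejection sampler that makes at most $\lceil2(1+\kappa)\ln T\rceil$ proposals and otherwise returns a fresh reference response. Then the first $T$ gaps sum to at most $1$ plus a constant times the right side of (5).*

*(b) Suppose instead that $y_t$ is drawn from $\pi_{\rm ref}$. Then the bound in (5) holds for $\sum_t\mathbb E_x\mathsf{TV}(\mu_t,\pi^\star)$ and for $\sum_t(J_\beta(\pi^\star)-J_\beta(\mu_t))$.*

Theorem 3 improves on (2) in three ways.

- **A $1/T$ rate from a slow oracle.** Regret $\sqrt T$, or even $T^{0.99}$, gives an average gap of $O(1/T)$.
- **No structural coefficient.** Neither a decoupling coefficient nor an eluder dimension appears. The policy is the plain Gibbs policy of the predicted reward.
- **No offline error.** One label per prompt suffices at every accuracy.

No algorithm has a horizon-free bound of smaller order than $\kappa M$.

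**Theorem 4.** *Let $\beta,v$ satisfy $\kappa\ge16$, and let $d\ge1$ be an integer. There are a class $\Pi$, an oracle and a family of rewards satisfying Assumptions 1–4 with $C=1$ and $M=324d$, such that the following holds. Take any learner that labels at most $\kappa/16$ responses per prompt offline and one response to $x_t$ in round $t$. For each $T\le\kappa d/16$, its policies have expected cumulative gap at least $T/4$ for some reward in the family. At $T=\lfloor\kappa d/16\rfloor$ this is $\Omega(\kappa M)$.*

The decoupling coefficient and the offline error can also be removed for exactly the quantity bounded in (2).

**Theorem 5.** *Under Assumptions 1–3, let $m_T\le T$ be the number of calls made by Algorithm 2. With probability at least $1-\delta$,*
$$\mathsf{Gap}_T\le\frac1T\sum_{t=1}^T\mathbb E_x\mathsf{TV}(\bar\pi_t,\pi^\star)\lesssim(1+\kappa)\,\frac{\mathsf{Reg}(m_T)_++C\ln(1/\delta)}{\beta T}.$$

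**Case study: log-linear policies.** Let $\pi_\theta(y|x)\propto e^{\langle\theta,\phi(x,y)\rangle}$ with $\theta\in\mathbb R^d$, $\|\theta\|_2\le B$ and $\|\phi\|_2\le1$. Brantley et al. (2025) obtain the rate $T^{-1/8}+N^{-1/4}$ with follow-the-perturbed-leader (FTPL). They obtain $T^{-1/2}$ with gradient descent when the Fisher information is bounded below.

**Corollary 1.** *Under Assumptions 1–3, let $H=\beta^2B^2C^2d^3$ and use FTPL, suitably tuned, as the oracle. With probability at least $1-\delta$, the average gap over $T$ rounds is at most a constant times*
$$\frac{\kappa(H+L)}{T}\ \text{ for Algorithm 1},\qquad\frac{1+\kappa}{\beta}\Big(\sqrt{\frac HT}+\frac{CL}{T}\Big)\ \text{ for Algorithm 2}.$$

Neither bound needs a condition on the Fisher information. For a finite class, Hedge gives $M\lesssim C^4\ln|\Pi|$. In particular, if $\Pi$ consists of the Gibbs policies of a finite class $\mathcal R\ni r$ of $[0,1]$-valued rewards, then $C=1$ and the cumulative gap of Algorithm 1 is $O(\kappa\ln(|\mathcal R|/\delta))$.

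## 5 Related Work

**KL-regularized bandits.** The closest work is Brantley et al. (2025), whose setting, loss and oracle we adopt. Zhao et al. (2025) prove logarithmic regularized regret using optimism, with a factor of the eluder dimension. Wang et al. (2026) remove that factor for greedy sampling and obtain regularized regret $O(\beta^{-1}e^{2/\beta}\ln T\ln(|\mathcal R|T/\delta))$. Through Pinsker's inequality, these bounds give an average reward gap of order $T^{-1/2}$. Theorem 3 gives $T^{-1}$, with a factor of at most $1/v$ at every temperature. Those two works allow noisy rewards, which we do not. Huang et al. (2026) show that on-policy training can lose coverage and study reference resets as a remedy. The instance in Theorem 2 also relies on a loss of coverage.

**Learning from a verifier.** Mousavi-Hosseini and Erdogdu (2026) prove a $\widetilde O(1/(v\gamma^2T))$ rate for linear autoregressive models with a unique correct response and margin $\gamma$. Balcan et al. (2026) improve weak generators using verifiers learned online. Zhu and Mineiro (2022) and Yin et al. (2026) compete with smoothed policies through online regression, the latter with first-order bounds. Those reductions regress on a class containing the mean loss itself, whereas a policy determines the reward only up to the unknown shift $V^\star(x)$. Our factor $\kappa$ plays the role of the number of labels in bandit classification (Daniely and Helbertal, 2013; Filmus et al., 2024), and Theorem 4 adapts the hidden-label construction from that literature.

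**Techniques.** Updating only on mistakes is classical (Littlestone, 1988), as is deriving a mistake bound from a regret bound (Shalev-Shwartz, 2012). Cancelling the partition function between two responses is the idea behind DPO and REBEL (Rafailov et al., 2023; Gao et al., 2024). The first call in Algorithm 2 acts like likelihood training on reweighted reference responses (Shu et al., 2026). The new ingredients here are the one-sided comparison in Lemma 3, the randomized endpoint baseline in Lemma 4, and the use of the exact identity in Lemma 5.

## 6 Conclusion

The worst-case rate of $A^\star$-PO has exponent $1/2$ and depends on both the decoupling coefficient and the offline sample size. Anchoring removes both dependences and gives an optimal horizon-free bound from the same oracle. Our algorithms rely on deterministic rewards and must evaluate the oracle's mean prediction. We leave open whether the $1/T$ rate can be obtained from an arbitrary no-regret oracle with policies in $\Pi$ and one generation per round.

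## References

- M.-F. Balcan, A. Blum, K. Fragkia, Z. Li, D. Sharma. Verify to amplify: Improving reasoning via learned chain-of-thought verification. arXiv:2603.03538, 2026.
- K. Brantley, M. Chen, Z. Gao, J. D. Lee, W. Sun, W. Zhan, X. Zhang. Accelerating RL for LLM reasoning with optimal advantage regression. arXiv:2505.20686, 2025.
- A. Daniely, T. Helbertal. The price of bandit information in multiclass online classification. COLT, 2013.
- Y. Filmus, S. Hanneke, I. Mehalel, S. Moran. Bandit-feedback online multiclass classification: Variants and tradeoffs. arXiv:2402.07453, 2024.
- Z. Gao et al. REBEL: Reinforcement learning via regressing relative rewards. NeurIPS, 2024.
- E. Hazan. *Introduction to Online Convex Optimization.* 2016.
- A. Huang, N. Jiang, S. M. Kakade, S. Malladi, A. Krishnamurthy, D. J. Foster. A theory of policy optimization in post-training: Coverage collapse and reference resets. arXiv:2611.14467, 2026.
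- N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.
- A. Mousavi-Hosseini, M. A. Erdogdu. Post-training with policy gradients: Optimality and the base model barrier. arXiv:2603.06957, 2026.
- R. Rafailov et al. Direct preference optimization: Your language model is secretly a reward model. NeurIPS, 2023.
- S. Shalev-Shwartz. Online learning and online convex optimization. *Foundations and Trends in Machine Learning*, 2012.
- Y. Shu, C. Wei, H. Lin, S. Qiu, H. Xiong. Reference-sampled Boltzmann projection for KL-regularized RLVR. arXiv:2605.02469, 2026.
- A. S. Suggala, P. Netrapalli. Online non-convex learning: Following the perturbed leader is optimal. ALT, 2020.
- Z. Wang, H. Hong, H. Wang. When greedy sampling explores: KL-regularized contextual bandits without eluder-dimension dependence. arXiv:2609.13564, 2026.
- M. Yin, H. Qin, C. Zhang. Efficient first-order contextual bandits with large action spaces. arXiv:2612.34157, 2026.
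- T. Zhang. Feel-good Thompson sampling for contextual bandits and reinforcement learning. *SIAM Journal on Mathematics of Data Science*, 2022.
- H. Zhao, C. Ye, W. Xiong, Q. Gu, T. Zhang. Logarithmic regret for online KL-regularized reinforcement learning. arXiv:2502.07460, 2025.
- Y. Zhu, P. Mineiro. Contextual bandits with smooth regret: Efficient learning in continuous action spaces. ICML, 2022.

## A Proof of Theorem 1

We bound the Stage 1 error, then the regression error, and finally convert the regression error into a reward gap without Pinsker's inequality. In all proofs, $\mathbb E_t$ conditions on Stage 1 and on the rounds before $t$. We use a standard form of Freedman's inequality.

**Lemma 1.** *If $X_t$ is adapted, $|X_t|\le R$ and $0<\gamma\le1/R$, then with probability at least $1-\delta$,*
$$\sum_{t\le T}\mathbb E_tX_t\le\sum_{t\le T}X_t+\gamma\sum_{t\le T}\mathbb E_tX_t^2+\frac{\ln(1/\delta)}\gamma .$$

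*Proof.* Since $e^{-z}\le1-z+z^2$ for $|z|\le1$, we have $\mathbb E_te^{-\gamma X_t}\le\exp(-\gamma\mathbb E_tX_t+\gamma^2\mathbb E_tX_t^2)$. Apply Markov's inequality to the resulting supermartingale. ∎

**Step 1.** Let $\xi=\widehat V-V^\star\in[-1,1]$ and $\sigma^2=\mathbb E_x\xi(x)^2$. The following lemma is proved in Section A.1.

**Lemma 2.** *With probability at least $1-2\delta/3$, $\ \sigma^2\le32\beta^2\min\{\kappa,\kappa^2\}L/N+6\zeta$.*

**Step 2.** By (1), the loss in round $t$ is $\ell_t(\pi)=(\beta f_\pi+\xi)^2$, evaluated at $(x_t,y_t)$, and $|\beta f_\pi+\xi|\le C+1\le2C$. Let
$$X_t=\mathbb E_{\pi\sim q_t}\ell_t(\pi)-\ell_t(\pi^\star)=\mathbb E_{\pi\sim q_t}\big[\beta f_\pi(\beta f_\pi+2\xi)\big].$$
Then $\sum_tX_t\le\mathsf{Reg}(T)$ and $|X_t|\le4C^2$. Jensen's inequality and $|\beta f_\pi+2\xi|\le3C$ give $\mathbb E_tX_t^2\le9C^2\beta^2s(q_t)$. The AM–GM inequality gives $\mathbb E_tX_t\ge\frac12\beta^2s(q_t)-2\sigma^2$.

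Apply Lemma 1 with $\gamma=1/(36C^2)$ and failure probability $\delta/3$. For $\bar s=\frac1T\sum_ts(q_t)$, this yields
$$\tfrac14\beta^2\bar s\le\frac{\mathsf{Reg}(T)+36C^2L}{T}+2\sigma^2 .$$
Together with Lemma 2, we get $\bar s\lesssim\epsilon$ with probability at least $1-\delta$.

**Step 3.** The next lemma is proved in Section A.2.

**Lemma 3.** *For every $q$ and every $\lambda>0$, with $s=s(q)$,*
$$J(\pi^\star)-\mathbb E_{\pi\sim q}J(\pi)\le\min\Big\{\frac{e^\lambda}{\lambda}\sqrt{\omega s},\ \sqrt{\omega s}+\frac{e^\lambda}{\lambda^2}s\Big\}+\frac2\lambda\sqrt{Ds}.$$
*If $q$ is a point mass, this holds with $D=1$.*

The right side is concave and increasing in $s$, so it bounds $\mathsf{Gap}_T$ when $s=\bar s$. Choose
$$\lambda=\tfrac12\ln\big(eD/\min\{\omega,\epsilon\}\big)\ge\tfrac12 .$$
If $\omega\le\epsilon$, use the first branch and $e^\lambda\sqrt{\omega\epsilon}=\sqrt{eD\epsilon}$. Otherwise use the second branch and $e^\lambda\epsilon/\lambda^2\le2\sqrt{eD\epsilon}/\lambda$. Since $\bar s\lesssim\epsilon$, both cases give (3).

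**Step 4.** Let $\Lambda_0=\ln(eD/\omega)$. From $1\le\Lambda_0\le2\sqrt{D/\omega}$ we get $\Phi(\epsilon)\le3\sqrt{D\epsilon}/\Lambda_0$. Also
$$\omega=\mathbb E_x\frac{1-p}{1+ap}\le\frac{e^{-1/\beta}}v,$$
so $1/\beta\le\Lambda_0+\ln(1/v)\le\Lambda_0\ln(e/v)$. Hence
$$\frac1{\beta\Lambda_0}\le\min\{1/\beta,\ln(e/v)\}\le3\ln(1+\kappa).$$
This handles the first term of $\epsilon$. For the second, use $\min\{\sqrt\kappa,\kappa\}\lesssim\sqrt{1+\kappa}\,\ln(1+\kappa)$.

The third term is present only if $\kappa=1/v\ge1$. If $N\le8\kappa L$, the right side of (4) is at least an absolute constant, so (4) is trivial. If $N>8\kappa L$, then $\zeta\le e^{-N/(8\kappa)}\le8\kappa/N$, and (4) follows. ∎

### A.1 Proof of Lemma 2

Let $Q(x)=(\sqrt{\hat p(x)}-\sqrt{p(x)})^2$. It is at most the binary relative entropy of $\hat p(x)$ from $p(x)$. Chernoff's bound therefore gives $\Pr(NQ(x)\ge z)\le2e^{-z}$, and integrating gives $\mathbb Ee^{NQ(x)/2}\le3$. By Jensen's inequality, $\mathbb E\exp(N\,\mathbb E_xQ/2)\le3$. So $\mathbb E_xQ\le2L/N$ with probability at least $1-\delta/3$.

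Let $\varphi(z)=\ln(1+az^2)$, so that $\xi=\beta(\varphi(\sqrt{\hat p})-\varphi(\sqrt p))$. On $(0,1]$ we have $0\le\varphi'(z)\le\min\{2a,\sqrt a,2/z\}$.

If $\kappa=a$, then $\xi^2\le4\beta^2\min\{\kappa,\kappa^2\}Q$ at every prompt, and we are done.

Otherwise $\kappa=1/v\ge1$. Where $Q(x)<v/4$, both square roots are at least $\sqrt v/2$, so $\xi^2\le16\beta^2\kappa Q$. The remaining prompts have expected $\rho$-mass at most $2e^{-Nv/4}$. By Markov's inequality their mass is at most $6\zeta$ with probability at least $1-\delta/3$, and on them $\xi^2\le1$. ∎

### A.2 Proof of Lemma 3

Let $\psi(f)=fe^f-e^f+1\ge0$. For $f\ge0$, Chebyshev's integral inequality gives
$$\psi(f)=\int_0^fze^z\,dz\ge\frac f2(e^f-1).$$
So $e^f-1\le2\psi(f)/\lambda$ for $f\ge\lambda$. On $(0,\lambda]$, both $(e^f-1)/f$ and $(e^f-1-f)/f^2$ are increasing. For $f\le0$ we have $e^f-1\le0$. Thus for all real $f$,
$$e^f-1\le\min\Big\{\frac{e^\lambda}\lambda|f|,\ |f|+\frac{e^\lambda}{\lambda^2}f^2\Big\}+\frac2\lambda\psi(f).\tag{6}$$

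Let $\bar\pi=\mathbb E_q\pi$ and $\mathcal E=\{(x,y):r(x,y)=0,\ \bar\pi(y|x)\ge\pi^\star(y|x)\}$. Write $\mathbb E^\star$ for expectation over $\pi\sim q$, $x\sim\rho$ and $y\sim\pi^\star$. The gap equals the excess probability of a wrong response, so
$$J(\pi^\star)-J(\bar\pi)\le\mathbb E^\star\big[\mathbf 1_{\mathcal E}(e^{f_\pi}-1)\big].$$
On $\mathcal E$ the sampling distribution $\bar\pi$ dominates $\pi^\star$, so $\mathbb E^\star[\mathbf 1_{\mathcal E}f_\pi^2]\le s$. Since $\mathbb E^\star\mathbf 1_{\mathcal E}\le\omega$, Cauchy–Schwarz gives $\mathbb E^\star[\mathbf 1_{\mathcal E}|f_\pi|]\le\sqrt{\omega s}$.

Finally, $\mathbb E^\star\psi(f_\pi)=\mathbb E_q\mathbb E_x\mathsf{KL}(\pi\|\pi^\star)\le\sqrt{Ds}$ by Definition 1. For a point mass, Cauchy–Schwarz gives this with $D=1$. Substituting these three bounds into (6) proves the lemma. ∎

## B Proof of Theorem 2

When Stage 1 underestimates $V^\star$, a policy can lower its loss by nearly abandoning one correct response. We let the oracle spend this saving on wrong responses, a different one for each policy.

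Set $p=1/\kappa\in[v,\frac12]$, so that $ap\ge1$ and $\omega=(1-p)/(1+ap)\le\frac12$. Let
$$\epsilon=\varrho/\beta^2+\kappa/N,\qquad\alpha=\tfrac1{26}\sqrt{\kappa/N}\le\tfrac1{26}.$$

**Step 1: underestimation.** The variable $U=(p-\hat p)/\sqrt{p(1-p)/N}$ has mean $0$, variance $1$ and $\mathbb EU^4\le3+1/(Np(1-p))\le5$. Hölder's inequality gives $\mathbb EU_+=\frac12\mathbb E|U|\ge1/(2\sqrt5)$. By the Paley–Zygmund inequality, $U\ge1/(4\sqrt5)$ with probability at least $1/80$. On that event $p-\hat p\ge\frac1{13}\sqrt{p/N}$, and
$$-\frac\xi\beta=\ln\frac{1+ap}{1+a\hat p}\ge\frac{a(p-\hat p)}{1+ap}\ge\frac{p-\hat p}{2p}\ge\alpha.\tag{7}$$

**Step 2: the instance.** Take parameters $u\in(0,\frac1{10}]$, $h\in(0,\frac\omega2]$ and an integer $K\ge1$, to be chosen in Step 4. Pick $\tau\in(0,\frac14]$ with $\tau(\alpha-\ln\tau)^2\le\alpha^2/2$, and put
$$\chi=\frac{e^\alpha-1+u}{e^\alpha-\tau}\le\frac14 .$$
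The correct responses are $y_+,y_-$, and the wrong ones are $0,1,\dots,K$. Define
$$\pi^\star(y_+)=1-\omega-\chi\ge\tfrac14,\quad\pi^\star(y_-)=\chi,\quad\pi^\star(0)=\omega-h,\quad\pi^\star(j)=h/K\ \ (1\le j\le K).$$
Let $\pi_{\rm ref}\propto\pi^\star e^{-r/\beta}$, which has pass rate $p$. For $1\le i\le K$, let $\pi_i=e^\alpha\pi^\star$, except that
$$\pi_i(y_-)=\tau\chi,\qquad\pi_i(i)=e^\alpha h/K+u .$$
The choice of $\chi$ makes $\pi_i$ a distribution, and $J(\pi^\star)-J(\pi_i)\ge u$. The class $\Pi=\{\pi^\star,\pi_1,\dots,\pi_K\}$ satisfies Assumptions 1–3.

The function $f_{\pi_i}-\alpha$ equals $G:=\ln(1+uKe^{-\alpha}/h)$ at $i$, equals $\ln\tau-\alpha$ at $y_-$, and vanishes elsewhere.

**Step 3: the oracle.** Let $\bar\pi$ be the uniform mixture of $\pi_1,\dots,\pi_K$, and let $w=\bar\pi(i)=(e^\alpha h+u)/K$. Suppose that
$$wG^2\le\epsilon/1352.\tag{8}$$
The choice of $\tau$ gives $\mathbb E_{\bar\pi}f_{\pi_i}\ge\alpha-\tau(\alpha-\ln\tau)\ge0$. Also $\alpha^2/2=\kappa/(1352N)$. So on the event (7),
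$$\beta^{-2}\,\mathbb E_{\bar\pi}\big[\ell(\pi_i)-\ell(\pi^\star)\big]\le\mathbb E_{\bar\pi}(f_{\pi_i}-\alpha)^2-\alpha^2\le wG^2-\frac{\alpha^2}2\le\frac\varrho{\beta^2}.$$
By symmetry all $\pi_i$ have the same expected loss. The uniform distribution on them therefore has expected regret at most $\varrho$ per round against each member of $\Pi$.

The oracle holds this uniform distribution until its regret first exceeds $\varrho T+T^{2/3}$, and then starts Hedge on $\Pi$. Losses are bounded and $\Pi$ is finite, so for large $T$ its regret is at most $\varrho T+2T^{2/3}$ on every sequence.

Given Stage 1, the losses before a switch are i.i.d. On the event (7), Hoeffding's inequality and a union bound show that a switch has probability at most $T(K+1)e^{-cT^{1/3}}$, where $c>0$ depends only on the instance. Hence for large $T$, $\mathsf{Gap}_T\ge u$ with probability at least $1/100$.

**Step 4: the parameters.** Let $c_0=10^{-4}$, $m_0=\min\{\omega,\epsilon\}$ and $\Lambda=\ln(eD/m_0)$. We give two choices that satisfy (8) and $\mathsf{DC}(\Pi)\le D$.

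*First choice.* Take
$$u=c_0\min\{1,\sqrt{D\epsilon}/\Lambda\},\qquad h=\tfrac12\min\{u,\omega\},\qquad K=\lceil D/(12u)\rceil .$$
Then $D/12\le uK\le D/6$ and $w\le2u/K\le24u^2/D$. Since $\min\{u,\omega\}\ge c_0m_0/\Lambda$,
$$G\le\ln\frac D{\min\{u,\omega\}}\le\ln\frac{D\Lambda}{c_0m_0}\le12\Lambda .$$
So $wG^2\le3456c_0^2\epsilon$, which gives (8).

To bound $\mathsf{DC}(\Pi)$, let $q$ give weight $q_i$ to $\pi_i$, and put $\bar q=\sum_{i=1}^Kq_i$. We have $u\le\pi_i(i)\le2u$, and every policy in $\Pi$ gives $y_+$ mass at least $\frac14$. Therefore
$$\mathbb E_q\mathsf{KL}(\pi\|\pi^\star)\le\bar q(\alpha+2uG),\qquad s(q)\ge\frac{\bar q\alpha^2}4+uG^2\sum_iq_i^2\ge\bar q^2\Big(\frac{\alpha^2}4+\frac{uG^2}K\Big).$$
Cauchy–Schwarz now gives $\mathsf{DC}(\Pi)\le4+4uK\le D$.

*Second choice, for $\epsilon\le\omega$.* Take $u=c_0\sqrt{\omega\epsilon}$, $h=\omega/2$ and $K=1$. Then $w\le\omega$ and $G\le2u/\omega$, so $wG^2\le4c_0^2\epsilon$. Also
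$$s(q)\ge q_1^2\,\mathbb E_{\pi_1}f_{\pi_1}^2\ge\big(q_1\mathsf{KL}(\pi_1\|\pi^\star)\big)^2,$$
so $\mathsf{DC}(\Pi)\le1$.

If $\epsilon\le\omega$, use the choice with the larger $u$. If $\epsilon>\omega$, then $\sqrt{\omega\epsilon}\le2\sqrt{D\epsilon}/\Lambda$ and the first choice suffices. In both cases $u\gtrsim\min\{1,\Phi(\epsilon)\}$. ∎

## C Proof of Theorem 3

We show that mistakes force regret, deduce that their total probability is bounded, and then express the gap in terms of mistakes.

**Step 1.** By Jensen's inequality and (1), a call $(x,y,b)$ in round $t$ has
$$\mathbb E_{\pi\sim q_t}\ell(\pi)-\ell(\pi^\star)\ge(W_t(x,y)-b)^2-(V^\star(x)-b)^2.\tag{9}$$

**Lemma 4.** *In a round with a mistake, let $A,A'$ be the right side of (9) for the two possible calls. Then $A,A'\ge-1$ and $A+A'\ge1/8$.*

*Proof.* Write $V=V^\star(x_t)\in[0,1]$, and let $W^{\rm hi},W^{\rm lo}$ be the two implied values. Then
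$$A=(W^{\rm hi})^2-V^2\ge-1,\qquad A'=(1-W^{\rm lo})^2-(1-V)^2\ge-1 .$$
A mistake implies $|r(x_t,y_t)-g_t(x_t,y_t)-W_t(x_t,y_0(x_t))|\ge\frac12$, that is, $W^{\rm hi}-W^{\rm lo}\ge\frac12$. Hence
$$(W^{\rm hi})^2+(1-W^{\rm lo})^2\ge\tfrac12(1+W^{\rm hi}-W^{\rm lo})^2\ge\tfrac98,$$
while $V^2+(1-V)^2\le1$. ∎

**Step 2.** Let $P_t$ be the probability of a mistake in round $t$, given Stage 1 and the earlier rounds. Set $Y_t=0$ if there is no mistake. Otherwise let $Y_t$ be $A-\frac1{32}$ or $A'-\frac1{32}$, according to the coin. By (9) and Assumptions 1 and 4, $\sum_{t\le T}Y_t\le M$ for every $T$.

In a round with a mistake, decrease $A$ and $A'$, keeping both at least $-1$, until they sum to $\frac18$. They then equal $\frac1{16}\pm z$ with $|z|\le\frac{17}{16}$. Averaging over the coin and using $\cosh z\le e^{z^2/2}$,
$$\mathbb E\,e^{-Y_t/40}\le e^{-1/1280}\cosh\tfrac{17}{640}\le e^{-351/819200}\le1-\tfrac1{2500}.$$
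Thus $\mathbb E_te^{-Y_t/40}\le e^{-P_t/2500}$, and $\exp\sum_{t\le T}(P_t/2500-Y_t/40)$ is a nonnegative supermartingale. By Ville's inequality, with probability at least $1-\delta$,
$$\sum_{t=1}^\infty P_t\le63M+2500\ln(1/\delta).\tag{10}$$
This argument does not depend on the distribution from which $y_t$ is drawn.

**Step 3.** Fix a prompt, and write $\nu=\pi_{\rm ref}(\cdot|x)$ and $Z=1+ap$. For a binary $\hat r$, the Gibbs policy is $\mu=\nu\cdot(1+a\hat r)/\hat Z$, where $\hat Z$ normalizes. Let $F_+=\{\hat r=1,r=0\}$, $F_-=\{\hat r=0,r=1\}$ and $F=F_+\cup F_-$. Note that
$$Z-\hat Z=a\big(\nu(F_-)-\nu(F_+)\big),\qquad\frac aZ\le\kappa,\qquad\frac Z{1+a}\ge\frac1{1+\kappa}.\tag{11}$$

**Lemma 5.** $\ \mathbb E_{\pi^\star}r-\mathbb E_\mu r=\dfrac aZ\big(p\,\mu(F_+)+(1-p)\,\mu(F_-)\big)\in[0,\kappa\mu(F)]$.

*Proof.* The left side is the difference of the two failure probabilities. By (11), it equals
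$$\frac{1-p+a\nu(F_+)}{\hat Z}-\frac{1-p}Z=\frac{a\big((Z-1+p)\nu(F_+)+(1-p)\nu(F_-)\big)}{Z\hat Z}.$$
Now use $Z-1+p=p(1+a)$, $\mu(F_+)=(1+a)\nu(F_+)/\hat Z$ and $\mu(F_-)=\nu(F_-)/\hat Z$. ∎

Averaging over prompts gives $0\le J(\pi^\star)-J(\mu_t)\le\kappa P_t$, and (10) proves (5).

**Step 4: part (a).** The sampler proposes from $\nu$ and accepts with probability $e^{(\hat r-1)/\beta}$. With at most $n$ proposals, its law is
$$\tilde\mu=(1-\vartheta)\mu+\vartheta\nu,\qquad\vartheta=\big(1-\hat Z/(1+a)\big)^n .$$
By Lemma 5, its gap is at most $(1-\vartheta)\kappa\mu(F)+\vartheta$.

If $\hat Z\ge Z/2$, then (11) gives $\vartheta\le e^{-n/(2+2\kappa)}\le1/T$. If $\hat Z<Z/2$, then (11) gives $a\nu(F_-)\ge Z/2$, so $\vartheta\le2\kappa\vartheta\,\nu(F)$. In both cases the gap is at most $2\kappa\tilde\mu(F)+1/T$. Average over prompts, sum over $t\le T$ and apply (10).

**Step 5: part (b).** If $Z\ge\hat Z$, then
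$$\mathsf{TV}(\mu,\pi^\star)=\sum_y(\pi^\star-\mu)_+\le a\nu(F_-)/Z .$$
If $Z<\hat Z$, the symmetric argument gives $\mathsf{TV}(\mu,\pi^\star)\le a\nu(F_+)/\hat Z$. In either case $\mathsf{TV}(\mu,\pi^\star)\le\kappa\nu(F)$. The regularized gap at the prompt is
$$\beta\,\mathsf{KL}(\mu\|\pi^\star)\le\beta\,\mathsf{KL}(\mu\|\pi^\star)+\beta\,\mathsf{KL}(\pi^\star\|\mu)=\sum_y(\mu-\pi^\star)(\hat r-r)\le2\,\mathsf{TV}(\mu,\pi^\star).$$
In this variant $P_t=\mathbb E_x\nu(F)$, so (10) finishes the proof. ∎

## D Proof of Theorem 4

**Step 1: the instance.** Let $k=\lfloor\kappa\rfloor$, $\mathcal X=[d]$ and $\mathcal Y=[k]$, with $\rho$ and $\pi_{\rm ref}$ uniform. For $\theta\in[k]^d$, let $r^\theta(x,y)=\mathbf 1\{y=\theta_x\}$, and let $\Pi$ consist of the corresponding Gibbs policies $\pi_\theta$. The pass rate is $1/k\ge v$, and $J(\pi^\star)=(1+a)/(k+a)\ge\frac12$. Also $r_{\pi_\theta}=r^\theta-V$, where $V=\beta\ln(1+a/k)\in[0,1]$. So Assumptions 1–3 hold with $C=1$.

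**Step 2: the oracle.** A call with target $z=r(x,y)-b\in[-1,1]$ has loss
$$(V+z)^2+(1-2V-2z)\mathbf 1\{\theta_x=y\}.$$
Under a product distribution on $\theta$, the expected loss is affine in the marginals, with gradient norm at most $3$. The marginals range over a convex set of diameter $\sqrt{2d}$.

Online gradient descent has regret at most $\frac32\sqrt m$ times the product of the gradient bound and the diameter, for every $m$ (Hazan, 2016, Theorem 3.1). Thus $\mathsf{Reg}(m)\le\sqrt{40.5\,dm}\le m/32+324d$.

**Step 3: the gap.** Draw $\theta$ uniformly, and let $N\le k/16$ be the number of offline labels per prompt. Fix $t$ and $x$. Condition on the learner's randomness, the prompts and the other coordinates of $\theta$. Let $n$ be the number of visits to $x$ before round $t$.

Consider the run in which every query at $x$ returns $0$. Before round $t$, it queries a set of at most $N+n$ responses at $x$ and produces a policy. Neither the set nor the policy depends on $\theta_x$. The true run is identical unless $\theta_x$ lies in this set. So the learner's expected reward at $x$ in round $t$ is at most $(N+n+1)/k$.

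For $t\le\kappa d/16$, we have $\mathbb En=(t-1)/d\le k/8$. The expected reward is then at most $\frac1{16}+\frac18+\frac1{16}=\frac14$. The cumulative gap, averaged over $\theta$, is at least $T/4$, so it is at least $T/4$ for some $\theta$. ∎

## E Proof of Theorem 5

**Step 1: distance to $\pi^\star$.** Condition on the past and on $x_t=x$. By (11), a call is made with probability $Z/(1+a)\ge1/(1+\kappa)$. Given a call, $y_t$ has law $\pi^\star(\cdot|x)$. Write $\mathbb E_\star$ for expectation under this law, and let
$$\Delta(y)=g_t(x,y)-r_{\pi^\star}(x,y)=V^\star(x)-W_t(x,y),\qquad\Delta_0=\Delta(y_0(x)).$$
Then $|\Delta|\le2C$, and $\bar\Delta:=\mathbb E_\star\Delta=-\beta\,\mathbb E_{\pi\sim q_t}\mathsf{KL}(\pi^\star\|\pi)\le0$. Put $\Gamma=|\bar\Delta|+\mathbb E_\star|\Delta-\Delta_0|$ and $\Delta_-=\max\{-\Delta,0\}$. The triangle inequality gives
$$|\Delta_0|\le\Gamma,\qquad\mathbb E_\star\Delta_-\le|\bar\Delta|+\tfrac12\mathbb E_\star|\Delta-\bar\Delta|\le\Gamma,\qquad\mathbb E_\star|\Delta|=2\,\mathbb E_\star\Delta_-+\bar\Delta\le2\Gamma.\tag{12}$$
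By Jensen's inequality, $\bar\pi_t\ge\pi^\star e^{\Delta/\beta}\ge\pi^\star(1+\Delta/\beta)$. Therefore
$$\mathsf{TV}(\bar\pi_t,\pi^\star)\le\mathbb E_\star\Delta_-/\beta\le\Gamma/\beta.\tag{13}$$

**Step 2: regret of a call.** For $b=\frac12\pm4$, the right side of (9) equals
$$\Delta(y)^2+2\Delta(y)(b-V^\star(x))\ge\pm8\Delta(y)-|\Delta(y)|.$$
Let $X_t$ be this lower bound for the call that is made, and $X_t=0$ if there is none. Then $\sum_tX_t\le\mathsf{Reg}(m_T)$ and $|X_t|\le18C$.

Of the two responses, $y^{\rm hi}$ has the smaller $\Delta$. So the three possible values of $X_t$ sum to
$$8\big(-\Delta(y_t)+|\Delta(y_t)-\Delta_0|\big)-2|\Delta(y_t)|-|\Delta_0| .$$
By (12), given $x$ and a call, $X_t$ has mean at least $(8-4-1)\Gamma/3=\Gamma$. Its second moment is at most $81\cdot2C\cdot\frac53\Gamma=270C\Gamma$. Together with (13), this gives
$$\mathbb E_tX_t\ge\frac\beta{1+\kappa}\,\mathbb E_x\mathsf{TV}(\bar\pi_t,\pi^\star),\qquad\mathbb E_tX_t^2\le270C\,\mathbb E_tX_t .$$

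**Step 3.** Lemma 1 with $\gamma=1/(540C)$ shows that with probability at least $1-\delta$,
$$\sum_t\mathbb E_tX_t\le2\,\mathsf{Reg}(m_T)+1080C\ln(1/\delta).$$
This proves the total variation bound. The bound on $\mathsf{Gap}_T$ follows because $r\in\{0,1\}$. ∎

## F Proof of Corollary 1

We use Theorem 1 of Suggala and Netrapalli (2020), with exact optimization. For losses that are $G$-Lipschitz in $\ell_1$ on a subset of $\mathbb R^d$ with $\ell_\infty$-diameter at most $2B$, FTPL with parameter $\eta$ has
$$\mathsf{Reg}(m)\lesssim\eta d^2BG^2m+dB/\eta$$
on every loss sequence. Our regret is defined through the oracle's distributions, so it is a deterministic function of the loss sequence. The bound therefore also applies to adaptively chosen losses.

Here $\|\nabla_\theta r_{\pi_\theta}\|_\infty\le2\beta$, and every residual is at most $C+\frac92$ in absolute value. So we may take $G$ to be a constant multiple of $\beta C$.

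For Algorithm 1, let $\eta$ be a small constant times $1/(d^2BG^2)$. Then Assumption 4 holds with $M\lesssim H$, and Theorem 3 applies. For Algorithm 2, let $\eta=1/(G\sqrt{dT})$. Then $\mathsf{Reg}(m)\lesssim\sqrt{HT}$ for all $m\le T$, and Theorem 5 applies. ∎
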